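# The Exact Price of Utility-Independent Sensing and Routing in Energy-Constrained Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a single-sink sensor network is limited only by link capacities, one vector of sensing rates is optimal for every symmetric, concave, nondecreasing utility. Zhang, Kurose, Liu, Towsley and Zink showed that node energy budgets destroy this property. We determine exactly how much of it survives, for interference-free networks with multipath routing and linear energy costs. If each node pays the same energy per bit on all its incoming links, then a single feasible rate vector is, for every such utility, at least as good as the optimal rate vector divided by $1+e$. This holds for every topology and size, and for arbitrary budgets, capacities, sensing costs and transmission costs. If each node has at most $d\ge2$ distinct reception costs, the factor is $1+d^{d/(d-1)}$. If only transmission consumes energy, it is $e$. We prove that each of these constants is the best possible. The general guarantees previously available are logarithmic in the parameters of the network. We also give a sink-coordinated distributed algorithm that comes arbitrarily close to our factors.

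## I. Introduction

A sensor node draws on one energy supply to acquire data, to receive the data of other nodes, and to transmit. The usual way to divide this supply is to choose a utility function of the sensing rates and maximize it. The utility, however, is often the least certain part of the model. One user of the data cares about total volume, another about the worst-covered location, and a third about estimation error. They all share one network, which runs at one operating point.

Zhang *et al.* [1] asked whether the choice of utility matters. For energy-rich networks they proved that it does not: if all nodes use the same strictly concave increasing utility, the optimum is the max-min fair vector [1, Theorem 7.1]. They then gave a three-node counterexample with energy budgets, and studied the energy-constrained case by simulation. This leaves open whether different utilities can be in serious conflict in a large energy-constrained network.

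In this paper, we settle that question. Call a feasible rate vector *$\beta$-universal* if, for every symmetric concave nondecreasing utility, it is at least as good as any other feasible vector divided by $\beta$. We work in the single-sink, interference-free model of [1], with linear energy costs. The smallest $\beta$ that can always be achieved is as follows.

| Energy costs | Exact worst-case factor |
|---|---|
| Transmission only | $e$ |
| Sensing, transmission, and one reception cost per node | $1+e$ |
| Sensing, transmission, and at most $d\ge 2$ distinct reception costs per node | $1+d^{d/(d-1)}$ |

The second row covers the common radio model in which transmission energy depends on distance and reception energy does not. The third covers nodes with $d$ receiving antennas or $d$ link modes.

Transmission and reception thus play different roles. A node may have any number of outgoing links, with arbitrarily different costs, and the factor stays bounded. Unequal reception costs can make it unbounded. The max-min fair vector is also no longer the right choice: even when only transmission consumes energy, its throughput can fall short by a factor linear in the number of nodes.

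The upper bound converts one optimal set of energy prices into a family of prices, one for each priority level. The conversion uses a smooth threshold function, and the best such function gives the constants above. Its tangent lines then describe the routing in networks that attain them.

Section II discusses earlier work, and Section III states the model and the main theorem. Section IV reduces the problem to one inequality, which Section V establishes. Section VI gives the distributed algorithm, and Section VII the worst-case networks. Section VIII treats further cost models, including nonlinear transmission power. The longer proofs are in the appendices.

## II. Related Work

Utility independence for capacitated flows goes back to Veinott [2] and Megiddo [3]. Fujishige [4] and Tamir [5] developed it for polymatroids, and Banerjee *et al.* [6] recently gave an online counterpart for polymatroids. Rate regions under energy budgets need not be polymatroids. Work on these regions has concentrated on one objective at a time, such as lifetime [7], lexicographic max-min fairness [8], [9], or a given concave utility [1]. Vaze and Pillai [10] observed that the max-flow min-cut equality fails when outgoing links share a power budget.

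The closest approximation results are those of Kumar and Kleinberg [11], Goel and Meyerson [12], and Cho and Goel [13]. Our notion of universality is their approximate majorization. For general convex regions, [12] gives a factor logarithmic in the ratio of the best average rate to the best minimum rate. It also computes the best factor of a polyhedral instance by linear programming. For bandwidth allocation, [13] gives a distributed algorithm whose factor is logarithmic in the number of flows, the number of links and the spread of capacities. In our model one can also divide each budget evenly among a node's sensor and links and apply [3]. This gives a factor of one plus the maximum total degree.

Our results go beyond these in three respects: a) the factor is independent of network size, out-degrees, budgets and capacities; b) it is exact for every $d$; c) it shows that only unequal reception costs can make the loss unbounded.

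Our key inequality is a discrete relative of Maz'ya's capacitary inequality [14]. The idea of proving such inequalities by truncation is Maz'ya's, and smooth truncation was used by Adams [15]. Our contribution is the treatment of a shared node budget, the optimal truncation, and the matching networks.

## III. System Model and Problem Formulation

**TABLE I: NOTATION**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\odot$ | sink | $N$ | set of $n$ sensors |
| $s_i,\ S_i$ | sensing rate, its limit | $f_{ik},\ C_{ik}$ | link goodput, its limit |
| $P_i$ | power budget | $\sigma_i$ | sensing cost per bit |
| $a_{ik}$ | reception cost, paid by $k$ | $b_{ik}$ | transmission cost, paid by $i$ |
| $\mathcal R$ | feasible sensing rates | $r(A)$ | maximum total rate of $A$ |
| $\Pi_k(s)$ | sum of the $k$ smallest rates | $d$ | distinct reception costs per node |

The network is a finite directed graph in which every node has a path to the sink $\odot$. A set $N$ of non-sink nodes carries sensors, and $s_i=0$ elsewhere. Costs are nonnegative. Budgets and limits are positive and finite. A vector $s$ belongs to $\mathcal R$ if some flow $f$ satisfies, at all non-sink nodes and all links,

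$$\sum_k f_{ik}-\sum_l f_{li}=s_i, \tag{1}$$

$$\sigma_i s_i+\sum_l a_{li}f_{li}+\sum_k b_{ik}f_{ik}\le P_i, \tag{2}$$

$$0\le s_i\le S_i,\qquad 0\le f_{ik}\le C_{ik}. \tag{3}$$

This is the model of [1], with packet loss absorbed into the costs and capacities, and with pure relays allowed. A sink with its own budget can be treated as a relay with a free link to a new sink.

We assume that, at each non-sink node $i$, the costs $a_{li}$ take at most $d\ge1$ distinct values. Sensing is *neutral* if, at every sensor with incoming links, $\sigma_i$ equals the smallest of these values. A *transmit-only* network has $\sigma=a=0$, so it is neutral with $d=1$.

A *utility* is a symmetric, concave, nondecreasing function $U:\mathbb R_+^n\to\mathbb R\cup\{-\infty\}$. Examples are $\Pi_k$ and the sums $\sum_i u(s_i)$ with $u$ concave and nondecreasing.

*Definition:* A vector $s\in\mathcal R$ is *$\beta$-universal* if $U(s)\ge U(s'/\beta)$ for every utility $U$ and every $s'\in\mathcal R$.

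When $U(0)\ge0$, concavity then gives $U(s)\ge\max_{\mathcal R}U/\beta$. Universality is equivalent to

$$\Pi_k(s)\ge \Pi_k(s')/\beta\qquad\text{for all } s'\in\mathcal R,\ 1\le k\le n. \tag{4}$$

Necessity holds because $\Pi_k$ is a utility. Sufficiency follows from a standard fact [16]: if $\Pi_k(x)\ge\Pi_k(y)$ for all $k$, then $x$ dominates, coordinatewise, a convex combination of permutations of $y$. The problem is therefore:

**Given:** the graph, costs $\sigma,a,b$, budgets $P$, limits $S,C$.
**Minimize:** $\beta$.
**Constraints:** feasibility (1)–(3) and universality (4).

Write $s(A)=\sum_{i\in A}s_i$ and $r(A)=\max_{s\in\mathcal R}s(A)$. A *lower set* of $s$ is a set of the form $\{i\in N:s_i\le\theta\}$. Define

$$\Gamma_1=e,\qquad \Gamma_d=d^{d/(d-1)}\quad(d\ge2).$$

**Theorem 3.1:** Let $d\ge1$.

(a) Every network (1)–(3) with at most $d$ distinct reception costs per node has a $(1+\Gamma_d)$-universal vector $s$. It can be chosen so that $s(A)\ge r(A)/(1+\Gamma_d)$ for every lower set $A$ of $s$. If sensing is neutral, both statements hold with $\Gamma_d$ in place of $1+\Gamma_d$.

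(b) Neither universality factor can be reduced, even for acyclic networks.

The statement about lower sets has a direct meaning. For every threshold, the sensors at or below it jointly receive a fixed fraction of what they could deliver if the whole network served them alone.

## IV. Simplification: from All Utilities to One Inequality

We first replace the requirement on all utilities by an inequality for weighted throughput.

**Theorem 4.1:** Let $K\subset\mathbb R_+^n$ be nonempty, compact and convex. Suppose that, for every $w\in\mathbb R_+^n$,

$$\int_0^\infty r(\{i:w_i\ge\lambda\})\,d\lambda\ \le\ \max_{x\in K}w\cdot x. \tag{5}$$

Then some $x\in K$ satisfies $x(A)\ge r(A)$ for all its lower sets $A$. Moreover, $\Pi_k(x)\ge\Pi_k(s')$ for all $k$ and all $s'\in\mathcal R$.

*Proof:* Step 1: for every chain $A_1\subset\dots\subset A_t$ of sensor sets, some $x\in K$ has $x(A_j)\ge r(A_j)$ for all $j$. Otherwise, a separating hyperplane gives numbers $c_j\ge0$ with
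$$\max_{x\in K}\sum_j c_jx(A_j)<\sum_jc_jr(A_j).$$
This contradicts (5) for $w=\sum_jc_j\mathbf 1_{A_j}$.

Step 2: for $x\in K$, let $F(x)$ consist of all $x'\in K$ with $x'(A)\ge r(A)$ for every lower set $A$ of $x$. The lower sets form a chain, so $F(x)$ is nonempty. It is also convex. A lower set of $x$ is a lower set of every sufficiently close vector, so $F$ has a closed graph. Kakutani's fixed-point theorem gives $x\in F(x)$.

Step 3: if $A$ is a lower set of this $x$ and $k=|A|$, then
$$\Pi_k(s')\le s'(A)\le r(A)\le x(A)=\Pi_k(x).$$
These values of $k$ include $0$ and $n$. Between consecutive ones, $\Pi_k(x)$ is affine in $k$ and $\Pi_k(s')$ is convex in $k$. The inequality therefore holds for every $k$. ■

For a polymatroid, the greedy algorithm gives equality in (5) with $K=\mathcal R$. We next find how much an energy-constrained region must be enlarged for (5) to hold.

## V. Energy Prices and Smooth Thresholds

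### A. The Inequality

*Definition:* A *ramp* is a nondecreasing Lipschitz function $\psi:[0,\infty)\to[0,1]$ that vanishes near $0$, is convex on $[0,1]$, and equals $1$ on $[1,\infty)$. Put $m(0)=0$ and

$$m(u)=\sup_{0\le v<u}\frac{\psi(u)-\psi(v)}{u-v},\qquad I=\int_0^1\frac{m(u)}u\,du,\qquad J=\int_1^\infty\frac{m(u)}u\,du. \tag{6}$$

By convexity, $m=\psi'$ almost everywhere on $(0,1)$, so $1\le I<\infty$. Since $m$ is bounded and $m(u)\le1/(u-1)$ for $u>1$, $J$ is finite too.

**Theorem 5.1:** Fix a ramp. Let $E=J+dI+1$, or $E=J+dI$ if sensing is neutral. Let $\mathcal R^+$ be the rate region with budgets $EP_i$, link capacities $IC_{ik}$, and unchanged sensor limits $S_i$. Then (5) holds with $K=\mathcal R^+$.

*Proof:* See Appendix A. ■

The definition of $m$ explains why the number of outgoing links does not matter. Data moves toward nodes with a lower price of reaching the sink, and the single supremum in (6) covers every possible next hop. Each additional reception cost, in contrast, contributes a further term $I$.

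### B. The Best Ramp

For $d\ge2$ let $\ell(u)=(1-u^{d-1})/(d-1)$, and for $d=1$ let $\ell(u)=-\ln u$. Put $u_0=d/\Gamma_d$ and

$$\psi(u)=1-\Gamma_d\,u\,\ell(u),\qquad u_0\le u\le1, \tag{7}$$

with $\psi=0$ below $u_0$ and $\psi=1$ above $1$. On $[u_0,1]$, this is $1+eu\ln u$ for $d=1$ and $(2u-1)^2$ for $d=2$. For $u_0<u<1$, the tangent at $u$ reaches height $1$ at
$$B(u)=u+\frac{1-\psi(u)}{\psi'(u)}.$$

**Lemma 5.2:** The function (7) is a ramp with $J+dI=\Gamma_d$. The function $B$ decreases from $\infty$ to $1$ on $(u_0,1)$, and

$$-\frac{B'(u)}{B(u)}=d\cdot\frac{B(u)-u}{u^2}. \tag{8}$$

*Proof:* See Appendix B. ■

*Proof of Theorem 3.1(a):* For the ramp (7), $E$ equals $1+\Gamma_d$, or $\Gamma_d$ in the neutral case. Theorems 5.1 and 4.1 give a vector $x\in\mathcal R^+$. Since $E\ge I\ge1$, the vector $s=x/E$ lies in $\mathcal R$. It has the same lower sets as $x$, and it satisfies (4) with $\beta=E$. ■

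## VI. Distributed Algorithm for Utility-Independent Sensing and Routing

Once a universal vector is known to exist, it can be approximated without computing a fixed point. The algorithm below is coordinated by the sink. Its iterations require only route prices and sensor limits at the sink, not the topology or the individual energy costs.

### A. Maximizing One Objective

Let $\Phi$ be a concave Lipschitz function of $s$, with maximum $\Phi^*$ on $\mathcal R$. We use the standard dual subgradient method with averaging [17]. Normalize each power and link constraint to read $L_c\le1$. Its owner keeps a price $y_c$, initially zero. Each of $T$ iterations has three parts.

1) A distance-vector computation finds a cheapest route from each sensor and its price $D_i$ per bit, including sensing.
2) The sink chooses $s^t$ to maximize $\Phi(s)-\sum_iD_is_i$ over $0\le s\le S$.
3) Nodes compute the loads $L^t$ that these rates would place on these routes. They set $y_c\leftarrow[y_c+\eta(L^t_c-1)]^+$, where $\eta=T^{-1/2}$.

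The output is the average flow, divided by its largest normalized load if that exceeds $1$.

Comparison with an optimal flow gives $y^t\cdot(L^t-\mathbf 1)\le\Phi(s^t)-\Phi^*$. If $\Lambda$ bounds $\|L^t-\mathbf 1\|$, it follows that

$$0\le\|y^T\|^2\le2\eta\sum_{t<T}\big(\Phi(s^t)-\Phi^*\big)+\eta^2\Lambda^2T.$$

Thus the average rates have value at least $\Phi^*-\eta\Lambda^2/2$, and $\|y^T\|=O(T^{1/4})$. Each average load is at most $1+y_c^T/(\eta T)=1+O(T^{-1/4})$. The output is therefore feasible, with error $O(T^{-1/4})$. The implied constant depends on the network and on $\Phi$.

### B. Approaching All Objectives Together

Fix $0<\epsilon<1/2$, and let $\beta$ be the applicable factor of Theorem 3.1(a). Let $\theta_0>0$ be any rate that all sensors can sustain simultaneously. Let $\Theta$ consist of the numbers $\theta_0(1+\epsilon)^j$, $j\ge0$, that do not exceed $\max_iS_i$. Put $F_\theta(s)=\sum_i\min(s_i,\theta)$.

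*Phase 1:* For each $\theta\in\Theta$, maximize $F_\theta$ over $\mathcal R$ to within $\epsilon\theta$. The sink records the value $W_\theta$ attained.

*Phase 2:* Maximize $\Phi(s)=\min_{\theta\in\Theta}(F_\theta(\beta s)-W_\theta)/\theta$ over $\mathcal R$ to within $\epsilon$.

**Theorem 6.1:** The output of Phase 2 is $\beta\frac{1+\epsilon}{1-2\epsilon}$-universal.

*Proof:* A $\beta$-universal vector has $\Phi\ge0$. Hence the output $s$ satisfies $F_\theta(\beta s)\ge\max_{\mathcal R}F_\theta-2\epsilon\theta$ for all $\theta\in\Theta$.

Fix $k$. Let $s'$ maximize $\Pi_k$ over $\mathcal R$, and let $\theta'$ be its $k$-th smallest entry. Then $\theta_0\le\theta'\le\Pi_k(s')$. Choose $\theta=c\theta'\in\Theta$ with $1/(1+\epsilon)\le c\le1$. The vector $cs'$ is feasible, and $F_\theta(cs')=c\,\Pi_k(s')+(n-k)\theta$. Therefore
$$\beta\,\Pi_k(s)\ge F_\theta(\beta s)-(n-k)\theta\ge c\,\Pi_k(s')-2\epsilon\theta\ge c(1-2\epsilon)\Pi_k(s').\qquad■$$

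## VII. Worst-Case Networks

Throughout this section and Appendices C and D, unspecified costs are zero, and unspecified budgets and limits are too large to bind.

### A. The Constants Are Exact

**Theorem 7.1:** Let $d\ge1$. For every $\beta<1+\Gamma_d$, some acyclic network with at most $d$ distinct reception costs per node has no $\beta$-universal vector. For every $\beta<\Gamma_d$, there is such a network with $\sigma=0$ and neutral sensing. When $d=1$, the latter network is transmit-only.

*Proof:* See Appendix C. ■

This proves Theorem 3.1(b). For $d\ge2$, the examples can also be given in-degree at most $d$: at each node, merge the incoming links of zero reception cost through a binary tree of free relays.

### B. Max-Min Fairness and Cuts Do Not Suffice

The energy-rich proof in [1] uses the max-min fair vector and minimum cuts. Each can be off by an unbounded factor in a transmit-only network.

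First, take relays $v_1,\dots,v_M$ with unit budgets. The links of the path $v_1\to\dots\to v_M\to\odot$ have transmission cost $1$. The shortcuts $v_j\to\odot$, $j<M$, have cost $2$. Sensor 1 has a free link to $v_1$. Sensor 2 has free links to all relays, and a free link of capacity $1$ to the sink. Always $s_1\le1$, and $s_1=1$ exhausts every relay in turn. The max-min fair vector is thus $(1,1)$, although throughput $1+M/2$ is feasible.

Second, take nodes $1,\dots,2M$ with unit budgets, sink $0$, and links $i\to k$ of transmission cost $i-k$ for all $k<i$. Every bit from $A=\{M+1,\dots,2M\}$ uses total energy at least $M$, so $r(A)\le2$. Consider any node set $X\supseteq A$ that excludes the sink, and let $k\le M$ be the largest node outside it. The nodes of $X$ have enough power to send $\sum_{i>k}1/(i-k)\ge\ln M$ across the cut.

## VIII. Extensions and Variations

### A. A Fixed Balance between Sensing and Communication

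Let $a_i$ be the smallest reception cost at node $i$, or $0$ if it has no incoming links.

**Corollary 8.1:** Suppose that $\sigma_i\ge a_i$ at every sensor. There is a $(1+\Gamma_d)$-universal allocation in which, at every node, the excess sensing power $(\sigma_i-a_i)s_i$ is at most $P_i/(1+\Gamma_d)$, and all remaining power is at most $\Gamma_dP_i/(1+\Gamma_d)$.

*Proof:* Wherever $\sigma_i>a_i$, replace $\sigma_i$ by $a_i$ and $S_i$ by $\min\{S_i,P_i/(\sigma_i-a_i)\}$. The new network is neutral, and its region contains $\mathcal R$. Apply Theorems 5.1 and 4.1 to it with the ramp (7), and divide the resulting flow by $1+\Gamma_d$. Theorem 5.1 does not enlarge the sensor limits, so both bounds hold. Together they give (2) for the original network. ■

With $d=1$ and free reception, every node can therefore reserve about 27% of its power for sensing and 73% for transmission, with no loss in the worst-case guarantee.

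### B. Extra Energy with Little Extra Bandwidth

**Corollary 8.2:** Let $\epsilon>0$. Multiply link capacities by $1+\epsilon$ and budgets by $1+(1+\epsilon)(d+\ln(1+1/\epsilon))$. The enlarged network supports one vector $x$ with $U(x)\ge\max_{\mathcal R}U$ for every utility $U$.

*Proof:* Use the ramp that rises linearly from $v=1/(1+\epsilon)$ to $1$. Then $I\le1+\epsilon$. For $u\ge1$ we have $m(u)=1/(u-v)$, so $J=(1+\epsilon)\ln(1+1/\epsilon)$. Apply Theorems 5.1 and 4.1. ■

### C. Many Reception Costs

**Theorem 8.3:** Suppose that, at each node, the largest reception cost is at most $\kappa\ge1$ times the smallest. Then a $(\ln\kappa+5.2)$-universal vector exists, however many distinct costs occur. No factor below $\ln\kappa$ holds for all such networks.

*Proof:* See Appendix D. ■

### D. Power Control and Several Resources

**Theorem 8.4:** Replace (2) at each node by finitely many constraints of the form
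$$\sigma_is_i+\sum_la_{li}f_{li}+T_i\big((f_{ik})_k\big)\le P_i.$$
Each has its own nonnegative coefficients, positive budget, and convex, nondecreasing, continuously differentiable function $T_i$ with $T_i(0)=0$. Suppose that the incoming links of each node fall into at most $d$ types, where links of one type have equal coefficients in each constraint. Then a $(1+\Gamma_d)$-universal vector exists.

*Proof:* See Appendix D. ■

This includes Shannon-type transmission power $\sum_kb_{ik}(2^{f_{ik}}-1)$ and limits on the total radio time of a node.

## IX. Conclusion

In single-sink, interference-free networks with linear costs and at most $d$ reception costs per node, the worst-case price of choosing sensing rates without knowing the symmetric concave utility is exactly $1+\Gamma_d$. It is $1+e$ with one reception cost per node, and $e$ when only transmission consumes energy. The following questions remain open.

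- Our algorithm relies on the sink, and its iteration count depends on the network parameters. Can a purely local rule reach a constant factor quickly?
- We use average power budgets. What is the factor when batteries are finite and the utility compares rates across time slots as well as sensors?
- Which interference models admit a factor independent of network size?

## X. Appendix A

This appendix proves Theorem 5.1. For $\lambda>0$, write $\psi_\lambda(x)=\psi(x/\lambda)$ and $m_\lambda(x)=m(x/\lambda)/\lambda$. By (6),

$$\psi_\lambda(x)-\psi_\lambda(y)\le m_\lambda(x)(x-y),\qquad0\le y\le x. \tag{A1}$$

For $x\ge0$, we also have

$$\int_0^xm_\lambda(x)\,d\lambda\le J,\qquad\int_x^\infty m_\lambda(x)\,d\lambda\le I,\qquad\int_0^\infty\psi_\lambda(x)\,d\lambda=Ix. \tag{A2}$$

These are trivial for $x=0$. For $x>0$, substitute $u=x/\lambda$. The last identity also uses integration by parts: $\int_0^\infty\psi(u)u^{-2}du=\int_0^1\psi'(u)u^{-1}du=I$.

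We begin with a lemma about one node.

**Lemma 10.1:** Let $0\le x_1\le\dots\le x_d$ and $z\ge0$. Put $p=\min(x_1,z)$. There is a function $t(\lambda)\ge0$ with
$$\int_0^\infty t(\lambda)\,d\lambda\le J+dI+\mathbf 1[z\ne x_1]$$
such that, for all $\lambda>0$ and $0\le y\le p$,

$$\psi_\lambda(x_j)-\psi_\lambda(y)\le t(\lambda)(x_j-y)\quad\text{for every }j, \tag{A3}$$

$$1-\psi_\lambda(y)\le t(\lambda)(z-y)\quad\text{if }\lambda\le z. \tag{A4}$$

*Proof:* Put $p'=\max(x_1,z)$. Let $t(\lambda)$ be the largest of the following terms, omitting those with zero denominator:

$$\mathbf 1[\lambda\le p]\,m_\lambda(p),\quad\ \mathbf 1[\lambda>x_1]\,m_\lambda(x_1),\quad\ \frac{\mathbf 1[p<\lambda\le p']}{p'-p},\quad\ \frac{\psi_\lambda(x_j)-\psi_\lambda(x_1)}{x_j-x_1}\ \ (j\ge2). \tag{A5}$$

By (A2), their integrals are at most $J$, $I$, $1$, and $I$ for each $j\ge2$. This gives the integral bound.

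Consider (A3) for $j=1$.

- If $\lambda\le p$, then $\psi_\lambda(x_1)=\psi_\lambda(p)=1$. By (A1), the left side is at most $m_\lambda(p)(p-y)$, and the first term suffices.
- If $\lambda>x_1$, use (A1) and the second term.
- If $p<\lambda\le x_1$, then $p'=x_1$. The third term makes the right side at least $1$.

For $j\ge2$, add the inequality $\psi_\lambda(x_j)-\psi_\lambda(x_1)\le t(\lambda)(x_j-x_1)$.

For (A4), the case $\lambda\le p$ again follows from the first term. If $p<\lambda\le z$, then $p'=z$, and the third term makes the right side at least $1$. ■

*Proof of Theorem 5.1:* Fix $w\ge0$.

*Step 1: optimal prices.* Deleting cycles preserves feasibility, so maximizing $w\cdot x$ over $\mathcal R^+$ is a linear program over routes. Its dual has nonnegative prices $\mu_i$ for power, $\nu_{ik}$ for link capacity and $\gamma_i$ for sensor limits. Set $\mu_\odot=0$. Give link $(i,k)$ the length $\mu_ib_{ik}+\nu_{ik}+\mu_ka_{ik}$, and let $\pi_i\ge0$ be the distance from $i$ to the sink. Strong duality gives prices with

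$$w_i\le\gamma_i+z_i\quad(i\in N),\qquad\text{where } z_i=\pi_i+\mu_i\sigma_i, \tag{A6}$$

$$\max_{x\in\mathcal R^+}w\cdot x=E\sum\mu_iP_i+I\sum\nu_{ik}C_{ik}+\sum\gamma_iS_i. \tag{A7}$$

Put $X_{ik}=\pi_k+\mu_ka_{ik}$ and $Y_{ik}=X_{ik}+\nu_{ik}$. By the definition of distance,

$$\pi_i\le\mu_ib_{ik}+Y_{ik}. \tag{A8}$$

*Step 2: prices for each level.* At a non-sink node $i$, the numbers $X_{li}$ take at most $d$ values. Apply Lemma 10.1 to these values, repeated if necessary, and to $z=z_i$. At a node without a sensor, take $z=x_1$. At a node without incoming links, take all $x_j=z_i$. Nodes with neither can be deleted.

We obtain $p_i\ge\pi_i$ and a function $t_i$. Neutral sensing gives $z=x_1$, so in either case $\int t_i\le E$. Define

$$\mu_i^\lambda=\mu_it_i(\lambda),\qquad\nu^\lambda_{ik}=\psi_\lambda(Y_{ik})-\psi_\lambda(X_{ik}),\qquad\gamma_i^\lambda=\mathbf 1[z_i<\lambda\le w_i].$$

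These prices are nonnegative. By (A2) and (A6),

$$\int_0^\infty\mu_i^\lambda\,d\lambda\le E\mu_i,\qquad\int_0^\infty\nu_{ik}^\lambda\,d\lambda=I\nu_{ik},\qquad\int_0^\infty\gamma_i^\lambda\,d\lambda\le\gamma_i. \tag{A9}$$

*Step 3: at the new prices, every route from a sensor of weight at least $\lambda$ costs at least $1$.* If $z_i<\lambda$ at that sensor, then $\gamma_i^\lambda=1$ and we are done. Assume that $\lambda\le z_i$ at that sensor.

Consider any non-sink node $i$ of the route, left along $(i,k)$. Let $c=\sigma_i$ if it is the first node, and let $c=a_{li}$ if it is entered along $(l,i)$. Put $x=\pi_i+\mu_ic$ and $y=\min(Y_{ik},p_i)$. By (A8), $x-Y_{ik}\le\mu_i(c+b_{ik})$. Since $p_i\ge\pi_i$, also $x-p_i\le\mu_ic$. Thus
$$\mu_i^\lambda(c+b_{ik})\ge t_i(\lambda)(x-y).$$
Apply (A4) at the first node and (A3) at the others. Since $\psi_\lambda(y)\le\psi_\lambda(Y_{ik})$, we get

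$$\mu_i^\lambda(c+b_{ik})+\nu^\lambda_{ik}\ \ge\ \begin{cases}1-\psi_\lambda(X_{ik})&\text{at the first node,}\\ \psi_\lambda(X_{li})-\psi_\lambda(X_{ik})&\text{at later nodes.}\end{cases}$$

The left sides add up to the price of the route. The right sides telescope to $1$, because $X_{i\odot}=0$.

*Step 4: integration.* By Step 3 and weak duality in the original network,
$$r(\{i:w_i\ge\lambda\})\le\sum\mu_i^\lambda P_i+\sum\nu_{ik}^\lambda C_{ik}+\sum\gamma_i^\lambda S_i.$$
Integrating over $\lambda$ and using (A9) and (A7) proves (5). ■

## XI. Appendix B

This appendix proves Lemma 5.2.

*Proof:* For every $d\ge1$, we have $\ell'(u)=-u^{d-2}$, $\ell(1)=0$ and $\ell(u_0)=u_0^{d-1}=1/d$. On $[u_0,1]$,
$$\psi'(u)=\Gamma_d\big(u^{d-1}-\ell(u)\big),\qquad\psi''(u)=d\,\Gamma_d\,u^{d-2}>0.$$
Hence $\psi(u_0)=\psi'(u_0)=0$, $\psi(1)=1$ and $\psi'(1^-)=\Gamma_d$. So $\psi$ is a ramp.

Substitution gives $B=\Gamma_du^d/\psi'$, with limits $\infty$ at $u_0$ and $1$ at $1$. Differentiating the original definition of $B$ gives $-B'=(B-u)\psi''/\psi'>0$. Since $\psi''/\psi'=d\cdot B/u^2$, equation (8) follows.

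On $[0,1]$, $\psi$ lies above its tangent at $u$ and touches it at $u$. This tangent passes through $(B(u),1)$, so $m(B(u))=\psi'(u)$. The formula $B=\Gamma_du^d/\psi'$ also gives $-B'/B=\psi''/\psi'-d/u$. Changing variables in (6),
$$J=\int_{u_0}^1\psi'(u)\left(\frac{\psi''(u)}{\psi'(u)}-\frac du\right)du=\Gamma_d-dI.\qquad■$$

## XII. Appendix C

This appendix proves Theorem 7.1. We build a relay network, show that it supports a large flow at almost every scale, and then attach sensors.

Fix $0<\epsilon<1$. Since $d/u_0=\Gamma_d$, we can choose $u_0<u_1<u_2<1$ with

$$d\,(1/u_1-1/u_2)\ge\Gamma_d-d-\epsilon. \tag{C1}$$

Choose $q$ with $1<q\le\min\{1+\epsilon,B(u_2)\}$, and put $P=q-1$. Then choose a positive integer $h$ with

$$q^h>B(u_1),\qquad q^{-h}\le Pu_0,\qquad(d-1)q^{-h}\le\epsilon. \tag{C2}$$

For a large integer $M$, take *hubs* $1,\dots,M$, each with budget $P$. There are three kinds of links.

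- A *direct* link $j\to\odot$ has transmission cost $q^j$.
- An *ordinary* link $j\to l$, for $0<j-l\le2h$, has transmission cost $q^j-q^l$.
- A *bypass* link $j\to l$, for $j-l=c(2h+1)$ with $c=1,\dots,d-1$, has reception cost $q^j-q^l$.

The graph is acyclic, and every hub has at most $d$ distinct reception costs, counting zero. On every route, a bit injected at hub $j$ consumes total energy exactly $q^j$.

Call $j$ *interior* if $d(2h+1)<j\le M-h$. The number $M'$ of interior indices satisfies $M'/M\to1$ as $M\to\infty$.

**Lemma 12.1:** For every interior $j$, some feasible flow injects total rate at least $(\Gamma_d-2\epsilon)q^{-j}$ at the hubs $j,\dots,j+h$.

*Proof:* Shift the indices so that $j$ becomes $0$. Divide costs by $q^j$ and multiply rates by $q^j$, which leaves all powers unchanged.

Each hub $l\in[-h,h]$ has bypass links to $d-1$ *helpers*. All these helpers are distinct and lie below $-h$. A helper that forwards directly to the sink pays $q^l$ per bit in total, so it can accept rate $Pq^{-l}$ from hub $l$. The flow has three parts.

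*Long hops.* For $u\in[u_1,u_2]$, inject rate $(d/u^2)\,du$ at hub $\lfloor\log_qB(u)\rfloor$, and send it over an ordinary link to hub $\lceil\log_qu\rceil$. The senders lie in $[1,h-1]$ and the receivers in $[-h+1,0]$. The cost per bit is at most $B(u)-u$. By (8), sender $l$ spends at most
$$\int_{\{u:\ q^l\le B(u)<q^{l+1}\}}-\frac{B'(u)}{B(u)}\,du\le\ln q\le P.$$
Receiver $l$ obtains a rate $g_l\le d\,(q^{1-l}-q^{-l})=dPq^{-l}$. By (C1), the total injected rate is at least $\Gamma_d-d-\epsilon$.

*Bypasses.* Each receiver $l$ sends $g_l/d$ to each of its helpers, and retains $g_l/d$. Each hub $l\in[1,h]$ injects a further rate $Pq^{-l}$ for each of its helpers. These injections total $(d-1)(1-q^{-h})\ge d-1-\epsilon$. Only the helpers pay for this part.

*Short hops.* Inject rate $1$ at hub $0$. Send it along $0\to-1\to\dots\to-h$, collecting the retained rates on the way. The rate leaving hub $l>-h$ on this path is at most
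$$1+\int_{\max(q^{l-1},u_0)}^1\frac{du}{u^2}=\min\{q^{1-l},1/u_0\}.$$
Its cost per bit is $Pq^{l-1}$, so hub $l$ spends at most $P$. Hub $-h$ forwards directly to the sink and spends at most $q^{-h}/u_0\le P$.

No hub pays for more than one part. The injected rates sum to at least $\Gamma_d-2\epsilon$. ■

*Proof of Theorem 7.1:* Choose an integer $Q\ge Mq^M/\epsilon$. Attach to hub $j$, by free links, a group $G_j$ of $Q^j$ sensors with zero sensing cost. Put $A_j=\bigcup_{l\ge j}G_l$ and $\Gamma'=(1-\epsilon)(\Gamma_d-2\epsilon)$. This network is neutral, and it is transmit-only when $d=1$.

The *baseline* flow injects $Pq^{-l}$ at every hub $l$ and uses the direct links. For interior $j$, take $1-\epsilon$ times the flow of Lemma 12.1 plus $\epsilon$ times the baseline. Divide the injection at each hub equally among its group.

Every group total then lies between $\epsilon Pq^{-M}$ and $MP$. By the choice of $Q$, individual rates are nonincreasing in the group index. So $A_j$ holds the $|A_j|$ smallest rates, and

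$$\max_{\mathcal R}\Pi_{|A_j|}\ge\Gamma'q^{-j}. \tag{C3}$$

Let $s$ be $\beta$-universal. By (4), $s(A_j)\ge\Pi_{|A_j|}(s)\ge\Gamma'q^{-j}/\beta$ for every interior $j$. Adding the power constraints of all hubs gives

$$MP\ \ge\ \sum_jq^js(G_j)\ \ge\ \sum_j(q^j-q^{j-1})\,s(A_j)\ \ge\ \frac{M'P\,\Gamma'}{q\beta}. \tag{C4}$$

Thus $\beta\ge(M'/M)\Gamma'/q$. Taking $\epsilon$ small and then $M$ large makes this bound arbitrarily close to $\Gamma_d$.

For the bound $1+\Gamma_d$, also give every hub its own sensor, with a large cost $\sigma>q^M$. Let $H$ be the set of these $M$ sensors, and let $s$ be $\beta$-universal in the new network. The flows used for (C3) remain feasible with zero rates on $H$. Applying (4) with $k=M+|A_j|$ gives, for interior $j$,

$$s(H)+s(A_j)\ge\Gamma'q^{-j}/\beta. \tag{C5}$$

Another feasible flow consists of $\epsilon$ times the baseline, together with rate $(1-\epsilon)P/(\sigma+q^M)$ sensed at each hub and sent directly. For large $\sigma$, the hub sensors have the $M$ smallest rates in this flow. Hence

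$$s(H)\ge\frac{(1-\epsilon)MP}{\beta(\sigma+q^M)}. \tag{C6}$$

Adding the power constraints and using (C5) as in (C4),
$$MP\ \ge\ \sigma s(H)+\sum_jq^js(G_j)\ \ge\ (\sigma-q^M)\,s(H)+\frac{M'P\,\Gamma'}{q\beta}.$$
With (C6), this yields
$$\beta\ \ge\ (1-\epsilon)\frac{\sigma-q^M}{\sigma+q^M}+\frac{M'}M\cdot\frac{\Gamma'}q.$$
Choose $\epsilon$ small, then $M$ large, and then $\sigma$ large. The right side comes arbitrarily close to $1+\Gamma_d$. ■

## XIII. Appendix D

*Proof of Theorem 8.3:* Use the ramp (7) with $d=1$. It has $u_0=1/e$, largest slope $e$, and $I=J=e/2$. In Step 2 of Appendix A, the entry values at a node now satisfy $x_j\le\kappa x_1$, because $\pi_i\ge0$.

Put $u=x_1/\lambda$. The second term of (A5), and all terms of the fourth kind, vanish unless $1/(e\kappa)<u<1$. In that range, convexity on $[0,1]$ and constancy beyond $1$ bound each of them by
$$\frac1\lambda\cdot\frac{1-\psi(u)}{1-u}\ \le\ \frac1\lambda\min\Big\{e,\frac1{1-u}\Big\}.$$
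The integral of their maximum is therefore at most
$$\int_{1/(e\kappa)}^1\min\Big\{e,\frac1{1-u}\Big\}\frac{du}u=\ln(e\kappa-1)+\ln(e-1)+e\ln\frac e{e-1}<\ln\kappa+2.8.$$
The first and third terms contribute at most $e/2+1<2.4$. Appendix A thus proves (5) with $E=\ln\kappa+5.2$. The upper bound follows as in the proof of Theorem 3.1(a).

For the lower bound, let $\kappa>1$ and $q=\kappa^{1/M}$. Take one relay with unit budget and a free link to the sink. Attach groups $G_1,\dots,G_M$ of sensors, where reception from $G_j$ costs $q^j$. Group $j$ alone can deliver $q^{-j}$, and a baseline flow gives every group $l$ the total $q^{-l}/M$.

Mix these flows as in Appendix C, with group sizes growing fast enough that individual rates are nonincreasing in the group index. Every $\beta$-universal vector then has $s(A_j)\ge(1-\epsilon)q^{-j}/\beta$ for all $j$. The relay's budget gives
$$1\ge\sum_j(q^j-q^{j-1})\,s(A_j)\ge(1-\epsilon)M(1-1/q)/\beta.$$
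As $M\to\infty$, $M(1-1/q)\to\ln\kappa$, and $\epsilon$ is arbitrary. ■

*Proof of Theorem 8.4:* The region $\mathcal R$ is still compact and convex. Fix $w\ge0$, and let $(s^*,f^*)$ maximize $w\cdot s$. The zero flow strictly satisfies every node constraint, and the other constraints are linear. Karush–Kuhn–Tucker multipliers therefore exist.

Replace each $T_i$ by its tangent plane at $f^*$. This relaxes the constraint to one of the form (2). The new transmission costs are nonnegative because $T_i$ is nondecreasing. The new budget is $P_i-T_i(f^*)+\nabla T_i(f^*)\cdot f^*\ge P_i$, by convexity and $T_i(0)=0$.

Next, replace the constraints of each node by their sum, weighted by the multipliers. If all its multipliers vanish, use the constraint $0\le1$. The result is a network (1)–(3) with at most $d$ reception costs per node, whose region $\mathcal R'$ contains $\mathcal R$. The point $(s^*,f^*)$ still satisfies the optimality conditions, so $\max_{\mathcal R'}w\cdot s=w\cdot s^*$.

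Let $r'(A)=\max_{s\in\mathcal R'}s(A)\ge r(A)$. Theorem 5.1 and Lemma 5.2 give
$$\int_0^\infty r(\{i:w_i\ge\lambda\})\,d\lambda\le\int_0^\infty r'(\{i:w_i\ge\lambda\})\,d\lambda\le(1+\Gamma_d)\,w\cdot s^*.$$
Since $w$ was arbitrary, (5) holds with $K=(1+\Gamma_d)\mathcal R$. The proof of Theorem 4.1 does not use linearity of the constraints, so it applies to this $K$. Dividing the resulting vector by $1+\Gamma_d$ completes the proof. ■
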